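\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Riesz basis property for a\\[0.4ex]
clamped--hinged beam with moment feedback}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a uniform Euler--Bernoulli beam, clamped at one end and hinged at the other, with bending moment feedback of any positive gain at the hinge. We give an elementary proof of the theorem of H.-C.~Zhou that the energy space has a Riesz basis of generalized eigenvectors and that the closed-loop semigroup is exponentially stable. The proof applies one Green identity to the modes of the beam clamped at both ends. It needs no asymptotic expansion of eigenfunctions and no abstract basis, completeness or generation theorem.
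\end{abstract}

{\leftskip 10mm \rightskip 10mm \small\noindent{\bf Key words.}
Euler--Bernoulli beam, boundary feedback, Riesz basis, exponential stability, time reversal.\par}

\section{Introduction}

This note concerns the boundary control system
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}(x,t)+w_{xxxx}(x,t)=0,\qquad 0<x<1,\ t\geq0,\\[1mm]
w(0,t)=w_x(0,t)=w(1,t)=0,\\[1mm]
w_{xx}(1,t)=u(t),\qquad y(t)=w_{xt}(1,t).
\end{array}\right.
\end{equation}
Here $w$ is the deflection of a beam with a hinge at $x=1$. The input $u$ is the bending moment at the hinge, and the output $y$ is the angular velocity there.

\medskip
{\it Problem.} Fix $k>0$ and close the loop by $u=-ky$. Are there $M,\mu>0$ such that every solution of finite energy satisfies
\begin{equation}\label{decay}
\mathcal E(t)\leq Me^{-\mu t}\mathcal E(0),\qquad
\mathcal E(t)=\int_0^1\big(|w_t(x,t)|^2+|w_{xx}(x,t)|^2\big)\,dx\ ?
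\end{equation}

Zhou \cite{Zhou} derives a positive answer from a Riesz basis property, following the method that Guo and Yu \cite{GuoYu} applied to the cantilever (see also \cite{Guo}). In that method one expands the eigenvalues and eigenfunctions of both the damped beam and a conservative beam, and compares the expansions. An abstract theorem of Bari type then supplies the low modes. In \cite{Zhou}, imaginary eigenvalues are excluded by a further induction on the number of zeros of an eigenfunction.

We compare with the beam clamped at both ends, which corresponds to $k=\infty$. Its normalized oscillating modes all have the same bending moment at $x=1$, and Green's identity gives the coordinates of a damped eigenvector in these modes exactly. This one formula replaces both eigenfunction expansions and the count of zeros. Time reversal then gives an explicit invariant complement to the high modes, which replaces the abstract theorem. Beyond elementary Hilbert space theory, we use only the spectral theorem for the clamped beam, Rouch\'e's theorem and the Jordan form of a matrix.

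The ingredients have precedents. Closest in spirit is the work of Xu and Weiss \cite{WeissXu,XuWeiss}, who describe closed-loop eigenvalues through a transfer function and obtain Riesz bases for feedback perturbations of diagonal generators without computing the closed-loop eigenvectors. Mityagin and Siegl \cite{MS} use sums of reciprocal gaps such as \eqref{eps} below for perturbations of positive self-adjoint operators. The symmetry in Step~3 is the Krein space symmetry of damped vibrations \cite{KL}; time-reversed modes also enter a recent Riesz basis proof for a string \cite{BK}. Perturbing an orthonormal basis by a Neumann series is the classical argument of Paley and Wiener \cite[Chapter~1]{Young}. The contribution of this note is to combine these ideas into a short, self-contained proof for \eqref{beam}.

The energy space of \eqref{beam} is the complex Hilbert space
\[
\HH=V\times L^2(0,1),\qquad
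V=\{\phi\in H^2(0,1):\ \phi(0)=\phi'(0)=\phi(1)=0\},
\]
with $\|(\phi,\psi)\|^2=\int_0^1(|\phi''|^2+|\psi|^2)\,dx$. For $z=(\phi,\psi)$ in $D(L)=(H^4(0,1)\cap V)\times V$, put
\[
Lz=(\psi,-\phi''''),\qquad Bz=\phi''(1),\qquad Cz=\psi'(1).
\]
The closed-loop system is $\dot z=Az$ for $z=(w,w_t)$, where
\begin{equation}\label{Adef}
Az=Lz,\qquad D(A)=\{z\in D(L):\ Bz=-kCz\}.
\end{equation}

Two points in \cite{Zhou} need correction. First, the state space printed there omits the condition $\phi(1)=0$, although the domain of the operator includes it. That domain is then not dense, so the theorem has to be read in its closure, which is the space $\HH$ above. Second, the conservative beam used there is the one with $k=0$. Its frequency equation $\tan\tau=\tanh\tau$ has roots $(n+\frac14)\pi+o(1)$, whereas the comparison requires $(n+\frac12)\pi+o(1)$. No result of \cite{Zhou} is used below.

\section{Main results and their proofs}

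Recall that a Riesz basis is the image of an orthonormal basis under a bounded operator with bounded inverse.

\begin{theorem}\label{main}
Let $k>0$ and let $A$ be the operator \eqref{Adef}. Then $\HH$ has a Riesz basis consisting of generalized eigenvectors of $A$, and $A$ generates an exponentially stable $C_0$-semigroup on $\HH$.
\end{theorem}

\noindent{\bf Proof.}
Two integrations by parts give
\begin{equation}\label{parts}
\int_0^1\phi''\,\overline{\eta''}\,dx-\int_0^1\phi''''\,\overline{\eta}\,dx
=\phi''(1)\,\overline{\eta'(1)},\qquad \phi\in H^4(0,1),\ \eta\in V,
\end{equation}
and hence Green's identity
\begin{equation}\label{green}
\langle Lz,v\rangle+\langle z,Lv\rangle
=Bz\,\overline{Cv}+Cz\,\overline{Bv},\qquad z,v\in D(L).
\end{equation}
We proceed in four steps.

\medskip\noindent
{\bf Step 1.} {\it There are an orthonormal basis $\{e_n\}_{n\in\ZZ}\subset D(L)$ of $\HH$ and distinct real numbers $\omega_n=-\omega_{-n}$ such that
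\begin{equation}\label{modes}
Le_n=i\omega_ne_n,\qquad Ce_n=0,\qquad
b_n:=Be_n=\begin{cases}\sqrt2,&n\neq0,\\ 2,&n=0,\end{cases}
\end{equation}
and}
\begin{equation}\label{eps}
\varepsilon_n:=\sum_{m\neq n}\frac1{|\omega_n-\omega_m|}=\mathcal O(|n|^{-2/3}),\qquad |n|\to\infty.
\end{equation}

The operator $d^4/dx^4$ with domain $H^4\cap H_0^2$ is positive and self-adjoint in $L^2(0,1)$, with compact inverse. So $H_0^2(0,1)$, with the norm $\|\phi''\|_{L^2}$, has an orthonormal basis of real functions $\phi_n$, $n\geq1$, with
\[
\phi_n''''=\omega_n^2\phi_n,\qquad 0<\omega_1\leq\omega_2\leq\cdots,\qquad \|\omega_n\phi_n\|_{L^2}=1.
\]
If $\phi\in H_0^2$ is real and $\phi''''=\omega^2\phi$, then $(\phi'')^2-2\phi'\phi'''+\omega^2\phi^2$ has derivative zero. Its value at $1$ therefore equals its integral, and integration by parts gives
\[
\phi''(1)^2=3\int_0^1(\phi'')^2dx+\omega^2\int_0^1\phi^2dx=4\int_0^1(\phi'')^2dx .
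\]
Thus $\phi\mapsto\phi''(1)$ is injective on each real eigenspace, so the $\omega_n$ are distinct. We choose signs so that $\phi_n''(1)=2$.

The subspace $H_0^2$ has codimension one in $V$. By \eqref{parts}, it is orthogonal to $\phi_0=(x^3-x^2)/2\in V$, which also satisfies $\|\phi_0''\|_{L^2}=1$ and $\phi_0''(1)=2$. Hence
\[
e_0=(\phi_0,0),\qquad e_{\pm n}=\tfrac1{\sqrt2}(\phi_n,\pm i\omega_n\phi_n)\quad(n\geq1)
\]
form an orthonormal basis of $\HH$, and \eqref{modes} holds with $\omega_0=0$, $\omega_{-n}=-\omega_n$.

For \eqref{eps} we recall the frequency equation of the clamped beam. For $n\geq1$ and $\tau=\sqrt{\omega_n}$, the function $\phi_n$ is a combination of $\cosh\tau x-\cos\tau x$ and $\sinh\tau x-\sin\tau x$, and $\phi_n(1)=\phi_n'(1)=0$ forces $\cos\tau\cosh\tau=1$. The real zeros of the analytic function $g(\tau)=\cos\tau-1/\cosh\tau$ are uniformly separated, because $g''$ is bounded and $|g'|\to1$ along them. So for some $\delta>0$ we have $|\sqrt{\omega_n}-\sqrt{\omega_m}|\geq\delta|n-m|$ for all $n,m\geq0$, and in particular $|\omega_n|\geq\delta^2n^2$ for all $n\in\ZZ$. Treating indices of equal and of opposite sign separately, we get
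\[
|\omega_n-\omega_m|\geq\tfrac12\delta^2|n-m|\,(|n|+|m|)
\geq\tfrac12\delta^2|n-m|^{4/3}|n|^{2/3},\qquad n,m\in\ZZ.
\]
Summing the reciprocals over $m\neq n$ proves \eqref{eps}.

\medskip\noindent
{\bf Step 2.} {\it For all large $|n|$ there are $\lambda_n\in\mathbb C$ and $f_n\in D(A)$ with}
\begin{equation}\label{close}
Af_n=\lambda_nf_n,\qquad \re\lambda_n\leq-1/k,\qquad \|f_n-e_n\|\leq9\varepsilon_n/k.
\end{equation}

Whenever $Lz=\lambda z$, identity \eqref{green} with $v=e_m$ reads
\begin{equation}\label{coord}
(\lambda-i\omega_m)\langle z,e_m\rangle=b_m\,Cz,\qquad m\in\ZZ.
\end{equation}
Let $\re\lambda<0$. The fourth order equation $\phi''''+\lambda^2\phi=0$ has a nonzero solution satisfying the three conditions that define $V$. Then $z_\lambda=(\phi,\lambda\phi)$ satisfies $Lz_\lambda=\lambda z_\lambda$. By \eqref{coord}, $Cz_\lambda\neq0$. Normalizing so that $Cz_\lambda=1$, we obtain
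\begin{equation}\label{series}
z_\lambda=\sum_{m\in\ZZ}\frac{b_m}{\lambda-i\omega_m}\,e_m .
\end{equation}
The complex conjugate of $z_\lambda$ is $z_{\bar\lambda}$, and \eqref{green} for this pair reads $2\lambda\langle z_\lambda,z_{\bar\lambda}\rangle=2Bz_\lambda$. By Parseval's identity,
\[
Bz_\lambda=\sum_{m\in\ZZ}\frac{\lambda b_m^2}{\lambda^2+\omega_m^2}
=\sum_{m\in\ZZ}\frac{b_m^2}{\lambda-i\omega_m},
\]
where the second equality follows by pairing $m$ with $-m$. Therefore $z_\lambda\in D(A)$ if and only if $\lambda$ is a zero of
\[
h(\lambda)=k+\sum_{m\in\ZZ}\frac{b_m^2}{\lambda-i\omega_m}.
\]
Since $|\omega_m|\geq\delta^2m^2$, this series converges absolutely and locally uniformly in $\re\lambda<0$, so $h$ is holomorphic there.

For $n\neq0$, let $D_n$ be the closed disc with centre $i\omega_n-2/k$ and radius $1/k$. For $\lambda\in D_n$ we have $|\im\lambda-\omega_n|\leq1/k\leq-\re\lambda$, whence $|\omega_n-\omega_m|\leq2|\lambda-i\omega_m|$. Thus
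\begin{equation}\label{disc}
\sum_{m\neq n}\frac1{|\lambda-i\omega_m|}\leq2\varepsilon_n
\quad\text{and}\quad |\lambda-i\omega_n|\leq\frac3k,\qquad\lambda\in D_n.
\end{equation}
On $D_n$, then, $h$ differs by at most $8\varepsilon_n$ from $k+2/(\lambda-i\omega_n)$. The latter function vanishes at the centre of $D_n$ and has modulus $1/|\lambda-i\omega_n|\geq k/3$ on its boundary. By Rouch\'e's theorem, $h$ has a zero $\lambda_n\in D_n$ as soon as $24\varepsilon_n<k$. Put $f_n=(\lambda_n-i\omega_n)z_{\lambda_n}/\sqrt2$. By \eqref{series} and \eqref{disc},
\[
\|f_n-e_n\|\leq\frac{|\lambda_n-i\omega_n|}{\sqrt2}\sum_{m\neq n}\frac{b_m}{|\lambda_n-i\omega_m|}
\leq\frac{3}{\sqrt2\,k}\cdot4\varepsilon_n\leq\frac{9\varepsilon_n}{k}.
\]

\medskip\noindent
{\bf Step 3.} {\it For $N$ large, $\{f_n\}_{|n|>N}$ together with $2N+1$ generalized eigenvectors of $A$ is a Riesz basis of $\HH$.}

First, $A$ has a bounded inverse. Indeed, for $(\eta,\chi)\in\HH$ the equation $A(\phi,\psi)=(\eta,\chi)$ means that
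\[
\psi=\eta,\qquad \phi(x)=\alpha x^2+\beta x^3-\frac16\int_0^x(x-s)^3\chi(s)\,ds,
\]
with $\phi(1)=0$ and $\phi''(1)=-k\eta'(1)$. These two conditions determine $\alpha+\beta$ and $2\alpha+6\beta$ as bounded functionals of $(\eta,\chi)$.

Next, consider time reversal $J(\phi,\psi)=(\phi,-\psi)$. It is a unitary involution with $Je_n=e_{-n}$, $LJ=-JL$, $BJ=B$ and $CJ=-C$. For $z,v\in D(A)$, identity \eqref{green} applied to $z$ and $Jv$ gives
\[
\langle Az,Jv\rangle-\langle z,JAv\rangle=-Bz\,\overline{Cv}+Cz\,\overline{Bv}=0.
\]
Equivalently,
\begin{equation}\label{sym}
\langle A^{-1}z,Jv\rangle=\langle z,JA^{-1}v\rangle,\qquad z,v\in\HH.
\end{equation}

By \eqref{eps} and \eqref{close}, we can fix $N$ with $\sum_{|n|>N}\|f_n-e_n\|^2\leq1/9$. Define $Te_n=f_n$ for $|n|>N$ and $Te_n=e_n$ otherwise. The Cauchy--Schwarz inequality gives $\|T-I\|\leq1/3$, so $T$ is an isomorphism of $\HH$. Set
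\[
E=\overline{\operatorname{span}}\{e_n:|n|>N\},\qquad X=TE,\qquad Y=(JX)^\perp .
\]
Then $\{f_n\}_{|n|>N}$ is a Riesz basis of the closed subspace $X$, and
\[
\dim Y=\operatorname{codim}X=2N+1.
\]
Since $A^{-1}f_n=\lambda_n^{-1}f_n$, we have $A^{-1}X\subset X$, and \eqref{sym} gives $A^{-1}Y\subset Y$. As $A^{-1}$ is injective, $A^{-1}Y=Y$. Thus $Y\subset D(A)$ and $AY=Y$.

Let $0\neq v\in E$. Since $JE=E$, the vector $JTJv$ lies in $JX$. Both $Tv$ and $JTJv$ are within distance $\|v\|/3$ of $v$, so
\[
|\langle Tv,JTJv\rangle|\geq\big(1-\tfrac13-\tfrac13-\tfrac19\big)\|v\|^2>0,
\]
and $Tv\notin Y$. Hence $X\cap Y=\{0\}$, and by the dimension count $\HH$ is the direct sum of the closed subspaces $Y$ and $X$. Consequently
\[
S:Y\times\ell^2\to\HH,\qquad S\big(z,(c_n)_{|n|>N}\big)=z+\sum_{|n|>N}c_nf_n,
\]
is an isomorphism. Adjoining a Jordan basis of $A|_Y$ to $\{f_n\}_{|n|>N}$ gives the required Riesz basis.

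\medskip\noindent
{\bf Step 4.} {\it The operator $A$ generates an exponentially stable $C_0$-semigroup.}

By Step 3, $S^{-1}A^{-1}S=(A|_Y)^{-1}\oplus\diag(\lambda_n^{-1})$. Taking inverses gives $S^{-1}AS=A|_Y\oplus\diag(\lambda_n)$, where the diagonal operator has its maximal domain. So $A$ generates the $C_0$-semigroup
\[
e^{tA}=S\big(e^{tA|_Y}\oplus\diag(e^{\lambda_nt})\big)S^{-1}.
\]
The diagonal block has norm at most $e^{-t/k}$ by \eqref{close}. Since $Y$ is finite dimensional, it remains to show that $A$ has no eigenvalue with $\re\lambda\geq0$.

Suppose that $Az=\lambda z$ and $\re\lambda\geq0$. By \eqref{green} with $v=z$,
\[
(\re\lambda)\|z\|^2=-k|Cz|^2,
\]
so $Cz=0$ and $Bz=-kCz=0$. The $\omega_m$ are distinct, so \eqref{coord} shows that $z$ is a multiple of a single $e_m$. Since $Be_m\neq0$, it follows that $z=0$.
\hfill$\Box$

\begin{remark}
The proof also locates the high eigenvalues. From $h(\lambda_n)=0$ we get $|k+2/(\lambda_n-i\omega_n)|\leq8\varepsilon_n$, and then \eqref{disc} gives
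\[
|\lambda_n-i\omega_n+2/k|\leq24\varepsilon_n/k^2 .
\]
Thus the asymptote $\re\lambda=-2/k$ found in \cite{Zhou} comes from the identity $b_n^2=2$ for $n\neq0$.
\end{remark}

The answer to the Problem, which is the second theorem of \cite{Zhou}, now follows.

\begin{theorem}
Let $k>0$ and $u=-ky$. For each initial state in $\HH$, system \eqref{beam} has a unique mild solution $(w,w_t)\in C([0,\infty);\HH)$. It satisfies \eqref{decay} with constants $M,\mu>0$ that depend only on $k$.
\end{theorem}

\noindent{\bf Proof.}
By Theorem \ref{main}, the unique mild solution with initial state $z$ is $e^{tA}z$, and $\|e^{tA}\|$ decays exponentially. Its energy is $\mathcal E(t)=\|e^{tA}z\|^2$.
\hfill$\Box$

\end{document}
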